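# Cooperative Estimation of Distribution Algorithms and Channel Polarization

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Cooperative Estimation of Distribution Algorithm (CEDA) has been observed to converge prematurely on MaxOnes. We ask whether it ever recovers. With binary tournaments, learning rate 1, uniformly random initial frequencies, and exact arithmetic, it does so in polynomial time, even with a single collaborator. The running time is governed by the scaling exponent $\mu$ of polar codes on the erasure channel. For $n$ bits and $N=n^{a+o(1)}$ collaborators with $N\to\infty$, we prove that with high probability CEDA takes $n^{\kappa(a)+o(1)}$ generations, where $\kappa$ is explicit in terms of $\mu$. We also find the best polynomial number of collaborators. At the numerical estimate $\mu\approx3.627$, it is about $n^{0.34}$, and it costs about $n^{4.24}$ evaluations.

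**Categories and Subject Descriptors:** F.2 [Theory of Computation]: Analysis of Algorithms and Problem Complexity

**General Terms:** Theory, Algorithms

**Keywords:** Cooperative Coevolution, Estimation of Distribution Algorithms, Genetic Drift, Polar Codes

## 1. INTRODUCTION

Vo, Panait, and Luke [14] turned a model of cooperative coevolution into an estimation of distribution algorithm (EDA), which they called CEDA. Their first experiment shows it stalling on MaxOnes, at a fitness that improves with the number $N$ of collaborators.

But CEDA has an unusual feature. It tests every allele in every generation, however rare the allele has become, so an allele that is nearly lost can still come back. Is the stall permanent? If not, how long does it last, and do more collaborators shorten it?

The answer comes from coding theory. While the comparisons between alleles are dominated by chance, a CEDA frequency follows the recursion by which polar codes sort erasure channels into good and bad ones. The speed of this sorting determines how far the unluckiest alleles fall. Their recovery then creates a second round of chance, whose size depends on $N$. We account for both effects, and for growing polynomial $N$ obtain upper and lower bounds with the same exponent.

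We first review CEDA and channel polarization. We then connect the two, describe the running time, and compare it with earlier results. The proofs are collected at the end.

## 2. COOPERATIVE COEVOLUTION AND CEDA

A cooperative coevolutionary algorithm [12] evolves the parts of a solution separately, and scores a part by joining it with collaborators. For a deterministic infinite-population model with a unique optimum, scoring by the expected best of sufficiently many collaborations gives convergence to the optimum with probability close to 1 [11, 14]. These theorems give no running time, and they do not cover CEDA, which replaces each expectation by one sample.

Jansen and Wiegand [7] proved running time bounds for a cooperative (1+1) EA, which has no choice of collaborators to make. The effect of that choice has been studied experimentally [8, 10]. We know of no earlier running time analysis of CEDA.

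### 2.1 CEDA on MaxOnes

We use the parameters of the MaxOnes experiment in [14]: tournament size $H=2$ and learning rate $\alpha=1$. We initialize uniformly at random, as in the convergence theorem of that paper. Write $x_g$ for the frequency of allele 1 at gene $g$. The tournament equation of [14] then gives the following algorithm.

ALGORITHM 1: *CEDA with binary genes, $H=2$, $\alpha=1$*

```
draw x_1, ..., x_n independently and uniformly from (0,1)
loop
  for each gene g and each allele e in {0,1} do
    F[g,e] ← best fitness of N fresh individuals with allele e at g,
             each other gene g' being 1 with probability x_g'
  for each gene g do
    if F[g,1] > F[g,0] then x_g ← 2x_g − x_g²      (a win)
    if F[g,1] < F[g,0] then x_g ← x_g²             (a loss)
    if F[g,1] = F[g,0] then leave x_g unchanged    (a tie)
```

The fitness is the number of ones. Let $T$ be the number of generations until the optimum is first constructed. Each generation costs $2nN$ evaluations.

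## 3. CHANNEL POLARIZATION

Arıkan's polar codes [1] are analyzed, on the erasure channel, through the process

$$Z_{t+1}=Z_t^2\quad\text{or}\quad Z_{t+1}=2Z_t-Z_t^2,\qquad\text{each with probability }1/2. \tag{1}$$

It converges to 0 or 1. Near 0, the quantity $-\log Z_t$ either doubles or drops by about 1, a description that we take from Arıkan and Telatar [2]. (Throughout, $\log$ has base 2.)

For uniform $Z_0$, define the *scaling exponent* $\mu$ by

$$2^{-1/\mu}=\rho=\lim_{t\to\infty}P\big(Z_t\in[\tfrac14,\tfrac34]\big)^{1/t}. \tag{2}$$

Lemma 1 checks that this limit exists. We use two published bounds. Hassani, Alishahi, and Urbanke show that $\rho\ge\sqrt e/2$ [5, Equation 21 and Lemma 11]. Mondelli, Hassani, and Urbanke show that the probability in (2) is $O(2^{-t/3.639})$, uniformly in $Z_0$ [9, Lemma 6 and the proof of Theorem 2]. Hence

$$3.588\le\mu\le3.639. \tag{3}$$

Numerical work gives $\mu\approx3.627$ [6]. Our proofs use only (3).

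## 4. CEDA AND THE POLARIZATION PROCESS

Here is an informal account of a run. At first many genes are undecided, each comparison is almost a fair coin, and each frequency follows (1). This lasts about $\mu\log n$ generations. It leaves many frequencies extremely close to 0, and this is the stall.

Now the collaborators are almost deterministic, so allele 1 wins its comparisons. A gene at *depth* $D=-\log x$ needs about $D$ generations to return.

A loss requires two *other* genes to be undecided at once. So when two returning genes happen to coincide, each gene still waiting loses with probability of order $1/N$, and a loss doubles its depth. This spreads out the later returns, until coincidences become too rare to matter. The optimum appears when the deepest genes are back.

To state the outcome, let $N=n^{a+o(1)}$ and define

$$\nu=2+2\mu\log\frac{1+2^{-1/2}}{2},\qquad b=\frac{\max\{\nu-a,0\}}{2-\sqrt2}, \tag{4}$$

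$$\Psi_b(\theta)=\mu\log\frac{1+2^\theta}{2}+b\,(2^\theta-1),\qquad \kappa(a)=\min_{\theta>0}\frac{1+\Psi_b(\theta)}{\theta}. \tag{5}$$

Informally, $n^\nu$ is the number of coincidences left by the first phase, and a waiting gene suffers about $b\ln n$ further losses. By (3), $0.337<\nu<0.361$ and $b<0.62$. Taking $\theta=1.35$ shows that $\kappa(a)<3.65$.

Theorem 1 in Section 6 proves that, with high probability, $T\le n^{\kappa(a)+o(1)}$, and that $T=n^{\kappa(a)+o(1)}$ if $N\to\infty$. For bounded $N$ it places $T$ between $n^{3.38}$ and $n^{3.65}$.

### 4.1 Comparison and Results

The table evaluates the exponents at $\mu=3.627$, for $N\to\infty$.

| Collaborators $N$ | Generations | Evaluations |
|---|---|---|
| $n^{o(1)}$ | $n^{3.64}$ | $n^{4.64}$ |
| $n^{0.1}$ | $n^{3.44}$ | $n^{4.54}$ |
| $n^{0.2}$ | $n^{3.23}$ | $n^{4.43}$ |
| $n^{\nu}\approx n^{0.34}$ | $n^{2.90}$ | $n^{4.24}$ |
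| $n$ | $n^{2.90}$ | $n^{4.90}$ |

Up to $n^\nu$, additional collaborators more than pay for themselves. Beyond $n^\nu$, no polynomial number of them changes the exponent of $T$.

The closest work on EDAs concerns genetic drift. Doerr and Zheng [4] give sharp bounds on the time for a neutral frequency to reach the boundary in the cGA, UMDA, and PBIL. The usual remedies are borders on the frequencies or small updates; see Witt [15] for the UMDA. Algorithm 1 has neither, and recovers regardless. It is nonetheless far slower than the best EDAs, which solve this problem in $O(n\log n)$ evaluations [3].

## 5. CONCLUSION

In the setting of Algorithm 1, the premature convergence of CEDA is a plateau of polynomial length. A constant from coding theory fixes both the exponent of that length, for growing $N$, and the best exponent for the number of collaborators.

The result needs exact arithmetic, since a frequency that is rounded to 0 never returns. It is asymptotic, and we have not rerun the experiment in [14]. We also leave open the exact exponent for bounded $N$, and the case in which all frequencies start at $1/2$. Our count of coincidences uses the smoothness of the initial distribution, so that case may have a different answer.

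## 6. PROOFS

### Notation.

Fix $a\ge0$ and let $N=n^{a+o(1)}$. Put
$$W=\lceil\log^2n\rceil,\qquad R=12W,\qquad z=\lceil\log\log n\rceil,\qquad \chi_\theta=(1+2^{-\theta})/2.$$
The letter $L$ denotes a factor $(\log n)^{O(1)}$ that may change between occurrences. *Negligible* means $n^{-\omega(1)}$, and *w.h.p.* means with probability $1-o(1)$.

A gene becomes *hidden* when its depth exceeds $2W$. This *spell* lasts until its depth is at most $W$, when the gene *returns*. A gene becomes *settled*, permanently, when $1-x\le2^{-2W}$. All other genes are *active*.

We analyze a truncated process, in which hidden genes contribute 0 to collaborators and settled genes contribute 1. All frequencies are still updated. After Lemma 3 we couple this process with CEDA.

Given the past, the genes move independently. Gene $g$ wins, ties, and loses with probabilities $u_{g,t},q_{g,t},d_{g,t}$. All genes that are not active share the same probabilities $u_t,q_t,d_t$, which depend only on the active frequencies.

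For $X_t\ge0$ and any filtration $(\mathcal G_t)$, stopping and Markov's inequality give

$$P\Big(\sum_t E[X_t\mid\mathcal G_t]\le Y\ \text{ and }\ \sum_tX_t>Y\log n\Big)\le1/\log n. \tag{6}$$

**LEMMA 1.** *Let $Z_0$ be uniform, let $f_t$ be the density of $Z_t$, and let $v_t=f_t(1/2)$.*

*(a) We have $v_t/2\le f_t(y)\le v_t/(2\min\{y,1-y\})$ and $v_{s+t}\ge v_sv_t/2$. The limit (2) exists and equals $\lim v_t^{1/t}$. Moreover, $v_t\le2\rho^t$ and $v_t=\Omega(0.82^t)$.*

*(b) For $t=O(\log n)$, $0\le\theta\le1$, and $D\ge1$, the density of $-\log Z_t$ at $D$ is at most $2WD^{\theta-1}\max_{s\le t}v_s\chi_\theta^{t-s}$.*

PROOF. We have
$$f_{t+1}(y)=\frac{f_t(\sqrt y)}{4\sqrt y}+\frac{f_t(1-\sqrt{1-y})}{4\sqrt{1-y}}.$$
We claim that $yf_t(y)$ is nondecreasing and $(1-y)f_t(y)$ is nonincreasing. With $r=\sqrt y$, multiplying the first summand by $y$ gives $rf_t(r)/4$, and multiplying it by $1-y$ gives $(1-r)f_t(r)(1+r)/(4r)$. Both have the required monotonicity by induction. The second summand is symmetric.

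The bounds on $f_t$ follow. Applying the recursion $t$ times to $f_s\ge v_s/2$ gives $v_{s+t}\ge v_sv_t/2$. The probability in (2) lies in $[v_t/4,v_t]$. Fekete's lemma for $v_t/2$, together with $\sqrt e/2>0.82$, completes (a).

Let $p_t$ be the density of $-\log Z_t$, and let $P_t=\sup_{D\ge1}D^{1-\theta}p_t(D)$. By (a), $p_t\le v_t/2$ on $[1,\infty)$. For $D\ge W$,
$$p_{t+1}(D)=\tfrac14p_t(D/2)+\big(\tfrac12+O(2^{-W})\big)p_t(D'),$$
where $D'>D$ is the preimage of $D$ under a win. Thus $P_{t+1}\le\max\{Wv_{t+1},(\chi_\theta+O(2^{-W}))P_t\}$. Since $P_0\le1$, this proves (b). □

**LEMMA 2.** *Fix a gene $g$ with frequency $x$. Let $\gamma_{g,t}$ be the conditional expectation of the change in $x+x^2$ in generation $t$.*

*(a) We have $u_{g,t}\ge\max\{1/2,\,2q_{g,t}\}$. If at most one other gene is active, then $d_{g,t}=0$. If exactly two others are active, with frequencies $x',x''$, then*
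$$d_{g,t}=\big((1-x')(1-x'')\big)^N\big(1-(1-x'x'')^N\big)\le\min\{1/16,\,1/(7N)\}. \tag{7}$$

*(b) If $m=\Omega(\log^9n)$ other active genes have frequencies in $[1/4,3/4]$, then $d_{g,t}\ge1/2-\delta$, where $\delta=\log^{-2}n$.*

*(c) We have $|d_{g,t}-d_t|\le2\min\{x,1-x\}$, and for every $\eta\in(0,1]$,*
$$|d_{g,t}-d_t|\le\eta d_t+256\gamma_{g,t}/\eta. \tag{8}$$
*Also $\gamma_{g,t}\ge0$, and its sum from any stopping time onward has conditional expectation at most 2.*

PROOF. Let $S$ be the number of ones among the other active genes in one collaborator, and let $p_j=P(S=j)$. Let $A$ and $B$ be independent maxima of $N$ copies of $S$. The gene wins if $A\ge B$, ties if $B=A+1$, and loses if $B\ge A+2$.

(a) Use symmetry, and the Cauchy–Schwarz inequality $P(B=A+1)\le P(A=B)$. With two other active genes, a loss means $A=0$ and $B=2$. Its probability is at most $N(\max_y y(1-y)^N)^2$, which gives (7).

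(b) Each of the $m$ bits can be generated by using a fair coin with probability $1/2$. Except with probability $e^{-\Omega(m^{1/3})}$, there are at least $m/4$ fair coins, and their sum is within $m^{2/3}$ of its mean. In this range, shifting a binomial value by at most $m^{1/4}$ reduces its probability by a factor of at most 2. Therefore
$$P(S>j)\ge\tfrac14m^{1/4}\big(p_j-e^{-\Omega(m^{1/3})}\big).$$
Since $Ny(1-y)^{N-1}\le1$ on $[0,1]$, we obtain $P(A=j)\le Np_jP(S\le j)^{N-1}=O(m^{-1/4})$. Finally, $d_{g,t}=\frac12-\frac12P(A=B)-P(B=A+1)$.

(c) Only active $g$ needs a comparison. Add an independent Bernoulli($x$) bit to every copy of $S$, and call the new maxima $\hat A,\hat B$. Then $d_t=P(\hat B\ge\hat A+2)$.

For the added bits to create a loss, we need $\hat A=A$, which has conditional probability at most $1-x$. We also need a copy in the $B$ group that exceeds $A$ and has added bit 1. This has probability at most $Nx/(N+1)$.

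For the added bits to remove a loss, we need $\hat B=B$, again with probability at most $1-x$. We also need $B=A+2$ and $\hat A=A+1$. By log-concavity of $(p_j)$, this has probability at most
$$xN^2\sum_jp_jp_{j+2}P(S\le j)^{N-1}\le xN^2\sum_jp_{j+1}^2P(S\le j)^{N-1}\le\frac{xN^2}{\binom{N+1}2}\le2x.$$
Here the second sum is the probability that two specified copies among $N+1$ tie strictly above all the others.

Put $y=x(1-x)$, so that $|d_{g,t}-d_t|\le4y$. A win adds $y$ to $x$ and a loss subtracts $y$. Hence $\gamma_{g,t}\ge(\frac12-d_{g,t})y+y^2/2$. If $d_{g,t}\le1/4$ or $y\ge\eta/32$, then $4y\le256\gamma_{g,t}/\eta$. Otherwise $d_t\ge1/8$ and $4y\le\eta d_t$. The last assertion holds because $0\le x+x^2\le2$. □

Let $t_0$ be the first time at which $nv_t<\log^9n$. By Lemma 1,

$$t_0=(\mu+o(1))\log n,\qquad nv_{t_0-\ell}\le L\,0.82^{-\ell}. \tag{9}$$

Since $t_0<W$, no hidden gene returns by time $t_0$. The genes that become hidden at time $t_0-\ell$ form *class* $\ell$.

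Before $t_0$, generate each move from an independent uniform variable $\xi_{g,t}$, listing the outcomes in the order loss, tie, win. Call a gene *plain* if its variables avoid $[1/2-\delta,1/2)$.

Give wins and losses weight $1/2+\delta$, and ties weight $\delta$. The weight of a sequence of moves is the product of these. Let $\mathfrak m$ be $n$ times the weighted law of the depth at $t_0$, starting from a uniform frequency, restricted to $[W,\infty)$. For $g$ in class $\ell$, let $\mathfrak m_g(I)$ be the total weight of the sequences of $\ell$ moves that carry its depth at $t_0-\ell$ into $I$.

We will compare a hidden gene's depth with its *nominal depth*, computed by subtracting exactly 1 at each win. Over at most $n^4$ moves of one spell, with at most $W/2$ losses, the true depth exceeds the nominal depth by between 0 and $n^42^{W/2}2^{-W}<1$.

**LEMMA 3.** *Let $\mathcal F$ be the event that all genes start active and that $d_t,d_{g,t}\ge1/2-\delta$ for all $g$ and all $t<t_0$.*

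*(a) The event $\mathcal F$ fails with negligible probability.*

*(b) The expected size of class $\ell$ is at most $L\,0.82^{-\ell}$. The expected number of genes active at $t_0$ is at most $L$.*

*(c) For $\theta\in\{1/2,2/3\}$, the density of $\mathfrak m$ is at most $LK_\theta(D+1)^{\theta-1}$, where $K_{1/2}=n^{\nu/2+o(1)}$ and $K_{2/3}=1$.*

*(d) If $g$ is in class $\ell$ and $I$ has length at most $2R$, then $\mathfrak m_g(I)\le L\,0.81^\ell$.*

PROOF. As long as the inequalities in $\mathcal F$ hold, a plain gene loses when $\xi_{g,t}<1/2$ and wins otherwise. These prescribed trajectories are independent across genes. A gene is plain and follows a given one with probability $(1-o(1))2^{-t_0}$. By Lemma 1 and Chernoff's bound, at each $t<t_0$ at least $\frac15\log^9n$ of them lie in $[1/4,3/4]$, except with negligible probability. These genes are active, since $t_0<W$. Lemma 2(b) and induction prove (a).

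On $\mathcal F$, the weights bound the transition probabilities. So for any set of genes, the probability of prescribed sequences of moves together with $\mathcal F$ is at most the product of their weights. Each bound below worsens by a factor of at most 2 when one move is replaced by a tie. We may therefore calculate with (1), at a cost of $(1+4\delta)^{t_0}=1+o(1)$.

By Lemma 1(a), the probability of being active at time $s$ is $O(Wv_s)$. With (9), this gives (b).

For (c), apply Lemma 1(b). Since $\rho<\chi_{1/2}$, we may take $K_{1/2}=n\chi_{1/2}^{t_0}$. Since $\chi_{2/3}<0.82$, (9) lets us take $K_{2/3}=1$.

For (d), a sequence with $k$ losses acts on nominal depth by $D\mapsto2^kD-j$. Here the integer $j$ starts at 0, increases by 1 at a win, and doubles at a loss. Let $F_\ell$ be the largest number of tie-free sequences of length $\ell$ giving the same $j$. An odd $j$ can only be reached by a win. An even $j$ is reached by a loss or by two wins. Thus $F_\ell\le F_{\ell-1}+F_{\ell-2}$, and $F_\ell2^{-\ell}\le((1+\sqrt5)/4)^\ell\le0.81^\ell$. Only $L$ pairs $(k,j)$ can lead into $I$. □

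For $t\ge t_0$, define the *noise*
$$\Lambda_t=\sum_{t_0\le s<t}d_s.$$
We stop the process at time $n^4$, or earlier if $\Lambda_t>\ln n$. Lemma 8 will show that w.h.p. the earlier stop does not occur. Two properties hold except with negligible probability.

- **(R1)** Every gene wins at least $j/3$ of any $j\ge W$ consecutive generations. This is Azuma's inequality.
- **(R2)** Every gene loses at most $W/2$ times. Indeed, (8) gives $\sum_td_{g,t}\le O(\log n)+256\sum_t\gamma_{g,t}$. The last sum has an exponential tail, because its conditional expected remainder is always at most 2. A martingale Chernoff bound then applies.

A win doubles $-\log(1-x)$, and any other move lowers it by at most 1. So under (R1), settled genes keep $1-x\le2^{-W}$. Truncation then changes each sampled bit with probability at most $2^{-W}$. Hence CEDA and the truncated process can be coupled to construct the same individuals, except with negligible probability.

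The same doubling shows that, under (R1), a gene of depth $D$ that does not lose settles within $4(D+W)$ generations. For an active gene this is at most $R$. With at most $k$ losses, the time needed is

$$O\big((k+1)(2^kD+W)\big). \tag{10}$$

Call an unsettled gene *near* if its depth is at most $2R$. A gene that will be active within $R+1$ generations is near now. Under (R1) and (R2), each gene is near for $O(W^2)$ generations in total.

**LEMMA 4.** *There is a constant $C$ with the following property. Let a walk take independent steps $D\mapsto D-1$, $D\mapsto D$, $D\mapsto2D$ with deterministic probabilities $u_t\ge1/2$, $q_t$, $d_t$, where $\sum d_t\ge Cr^3$. Then it ends in a given interval of length $Y$ with probability at most $(Y+2)2^{-r}$.*

PROOF. Cut time into blocks with $\sum d_t\in[2,2.5]$, leaving a remainder at the end. Block $i$ acts by $D\mapsto2^{k_i}D-j_i$, with $j_i$ an integer. Draw in advance the amount $s_t\in\{0,1\}$ that is subtracted at time $t$ if there is no loss.

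We have $P(k_i=1)\ge1/16$. Given $k_i=1$, the time of the loss has law proportional to $d_t/(1-d_t)$, with no atom above $1/2$. Generate it by drawing two independent candidates and choosing between them with a fair coin. If the candidates are $t<t'$ and $s_t=1$, the two values of $j_i$ differ by
$$e_i=2+\sum_{t<t''<t'}s_{t''}-s_{t'}\ge1.$$
Call such a block *free*. Each block is free with probability at least $1/64$.

The coin of a free block changes the final position by an integer. Up to a shift common to all blocks, the 2-adic valuation of that integer is $\operatorname{val}_2(e_i)-(k_1+\dots+k_i)$.

Form $C'r$ groups of $C'r^2$ blocks, and reveal everything except the coins, in order. The number of losses in a group, excluding its last block, is a sum of independent bits with variance at least $C'r^2-1$. For large $C'$, its atoms are at most $1/(2r)$. So while fewer than $r$ valuations have been found, the last block of the next group supplies a new one with probability at least $1/128$.

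For large $C'$, we thus find $r$ distinct valuations except with probability $2^{-r}$. Their coins give $2^r$ distinct, equally likely outcomes that differ by integers. At most $Y+1$ of these lie in the interval. □

Put $\Lambda_*=Cz^{12}$, and let $\tau_*$ be the first time with $\Lambda_t\ge\Lambda_*$. A hidden gene is *stale* if the noise has grown by at least $\Lambda_*$ during its current spell, counting from $t_0$ at the earliest.

At time $t_0$, call the genes in classes $\ell\ge z^2$ *clean* and all other unsettled genes *dirty*. At each later time $t$, all active genes become permanently dirty if any of the following holds:

- there are at least three of them;
- one of them is already dirty;
- $t=\tau_*$.

By Lemma 2(a), a clean active gene cannot lose. So a clean gene returns only once, and then settles or becomes dirty within $R$ generations.

Let $\mathcal G_t$ record the history up to $t$, omitting the moves made during spells that are still in progress. All transition probabilities are $\mathcal G_t$-measurable, so the likelihood of the omitted moves factorizes. Given $\mathcal G_t$, the hidden genes are therefore independent. Each has the law of a walk driven by the realized values $(u_s,q_s,d_s)$, conditioned on not having returned.

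Let $1/Q_g(t)$ be the probability of that conditioning event, and set $Q_g=0$ once the spell ends. This is the inverse survival weight of survival analysis. If the spell is in progress at $t$, it continues with conditional probability equal to the ratio of successive survival probabilities. So $Q_g$ is a supermartingale. By conditional independence, so is any product of such weights for distinct genes, each stopped separately. For any set $\mathcal A$ of genes hidden at $t_0$, it follows that

$$P\big(\sup_tQ_g(t)\ge y\text{ for all }g\in\mathcal A\mid\mathcal G_{t_0}\big)\le y^{-|\mathcal A|}. \tag{11}$$

The bound $1/y$ also holds for each later spell.

Let $\pi_{g,t}$ be the probability, given $\mathcal G_t$, that the hidden gene $g$ is near. The unconditioned walk has more than $W/2$ losses with negligible probability. So Lemma 4, with $r=z^4$, gives

$$\pi_{g,t}\le L\,Q_g(t)\,2^{-z^4}\qquad\text{if $g$ is stale.} \tag{12}$$

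Finally, let $\lambda_t$ be the sum of $\pi_{g,t}$ over the clean hidden genes. The conditional expected number of near pairs among these genes is at most $\lambda_t^2$. For triples it is at most $\lambda_t^3$.

**LEMMA 5.** *The following hold w.h.p.*

*(a) For all $t\ge t_0$, $\lambda_t\le L(t-t_0+1)^{-1/3}+2^{-\Omega(z^2)}$. For $t\ge\tau_*$, $\lambda_t\le2^{-\Omega(z^3)}$.*

*(b) For every $\Lambda\ge0$,*
$$\sum_{t:\Lambda_t\ge\Lambda}\lambda_t^2\le n^{\nu+o(1)}e^{-(2-\sqrt2)\Lambda}+2^{-\Omega(z^2)},\qquad \sum_{t:\Lambda_t\ge\Lambda}\lambda_t^3\le Le^{-\Lambda}+2^{-\Omega(z^2)}.$$

*(c) The sum of $\pi_{g,t}^2$ over all times and all clean hidden genes is at most 1.*

PROOF. Let $\mathbf w$ range over the sequences of moves from $t_0$ to $t$ with at most $W/2$ losses. Let $P(\mathbf w)$ be its probability under the realized values $(u_s,q_s,d_s)$. Let $I_{\mathbf w}$ be the preimage of $[0,2R]$ under its nominal action. On $\mathcal F$, a clean hidden gene satisfies

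$$\pi_{g,t}\le Q_g(t)\Big(\sum_{\mathbf w}P(\mathbf w)\,\mathfrak m_g(I_{\mathbf w})+n^{-\omega(1)}\Big). \tag{13}$$

We first bound $\sigma_t=\sum_{\mathbf w}P(\mathbf w)\mathfrak m(I_{\mathbf w})$. One nominal step sends a density $p$ on $[0,\infty)$ to
$$u_tp(D+1)+q_tp(D)+\tfrac12d_tp(D/2).$$
If $p(D)\le(D+s)^{\theta-1}$ with $s\ge1$, the new density is at most
$$\big(1-(1-2^{-\theta})d_t\big)(D+s+\tfrac13)^{\theta-1}.$$
For the last term this is immediate. For the first two, use $u_t\ge q_t$, the concavity of $y\mapsto y^{1-\theta}$, and the fact that the harmonic mean of $y$ and $y+1$ is at least $y+1/3$ when $y\ge1$. Lemma 3(c) now gives

$$\sigma_t\le LK_\theta\,e^{-(1-2^{-\theta})\Lambda_t}(t-t_0+1)^{\theta-1},\qquad\theta\in\{\tfrac12,\tfrac23\}. \tag{14}$$

Next we compare the actual genes with $\mathfrak m$. Fix a class $\ell$, an integer $0\le i\le W$, and an interval $I$ of length at most $2R$. Set $X_g=2^i\mathfrak m_g(I)$ if $\mathcal F$ holds, $g$ is in class $\ell$, and $\sup_tQ_g(t)\ge2^i$ during its first spell. Otherwise set $X_g=0$.

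By Lemma 3(d), $X_g\le Y:=L2^i0.81^\ell$. By (11) and the product bound in the proof of Lemma 3, every set $\mathcal A$ of genes satisfies
$$E\prod_{g\in\mathcal A}X_g\le(\mathfrak m(I)/n)^{|\mathcal A|}.$$
Expanding a product, as in Schmidt, Siegel, and Srinivasan [13], gives
$$E\,2^{\sum_gX_g/Y}\le E\prod_g(1+X_g/Y)\le e^{\mathfrak m(I)/Y}.$$
Thus $\sum_gX_g\le2\mathfrak m(I)+WY$, except with probability $2^{-W}$. There are only $O(n^42^{W/2})$ possible intervals $I_{\mathbf w}$, so w.h.p. this holds for all of them and for all $\ell,i$.

Let $\lambda_{\ell,i,t}$ be the contribution to $\lambda_t$ of the genes in class $\ell$ with $2^i\le Q_g(t)<2^{i+1}$. By (13),
$$\lambda_{\ell,i,t}\le4\sigma_t+J_{\ell,i,t},\qquad J_{\ell,i,t}=\min\{\lambda_{\ell,i,t},\,L2^i0.81^\ell\}.$$

The expectation of $\sum_t\lambda_{\ell,i,t}$ is the expected time that these genes spend near, which is $O(W^2)$ per gene. So Lemma 3(b), (11), and Markov's inequality give the following w.h.p., for all $\ell$ and $i$. Class $\ell$ has at most $L\,0.82^{-\ell}$ genes, their first-spell weights $Q_g$ stay below $L\,0.82^{-\ell}$, and
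$$\sum_t\lambda_{\ell,i,t}\le L2^{-i}0.82^{-\ell}.$$
In particular, only $L$ pairs $(\ell,i)$ occur. Since $0.81/0.82<0.99$,

$$\sup_tJ_{\ell,i,t}\le L\,0.99^\ell,\qquad\sum_tJ_{\ell,i,t}^2\le L\,0.99^\ell. \tag{15}$$

Clean genes have $\ell\ge z^2$, so (14) and (15) give (b) and the first part of (a). By (13), each individual $\pi_{g,t}$ is at most $L2^i0.81^\ell$, and the same calculation gives (c).

For $t\ge\tau_*$, every clean hidden gene is stale. By (12), the classes $\ell\le z^3$ contribute at most $2^{O(z^3)-z^4}$ to $\lambda_t$. By (14) and (15), the others contribute at most $L(e^{-\Lambda_*/3}+0.99^{z^3})$. This completes (a). □

It remains to control the dirty genes, about whose positions we know nothing. Call a gene *finished* once it has been stale or settled.

**LEMMA 6.** *There are constants $c,C_1>0$ such that the following holds for any two genes, given the full history at any stopping time from $t_0$ on. The probability that the noise grows by a further $C_1\Lambda_*^2$ while neither gene is finished is at most $1-c$.*

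PROOF. Let the genes be $g,g'$, with depths $D,D'$. Put $\Delta=\log(D/D')$ and $G=20\Lambda_*$. Fix a large constant $C_0$, and run until $\min\{D,D'\}\le C_0$ or $|\Delta|\ge G$. We first show that this takes expected noise $O(G^2)$.

Consider the convex function $\varphi(\Delta)=\max\{|\Delta|-0.9,0\}^2$. By symmetry, suppose $\Delta\ge0$ at the current step. A loss raises a log-depth by 1. A win lowers it by $1/(D\ln2)$, up to a relative error that vanishes as $C_0$ grows.

By Lemma 2, $u_{g',t}\ge\frac23(1-d_{g',t})$ and $|d_{g,t}-d_{g',t}|\le4\cdot2^{-C_0}$. Since $\frac23\cdot2^{0.9}>1$, the wins give $\Delta$ a nonnegative drift whenever $\varphi'(\Delta)>0$. So the linear term in the drift of $\varphi$ is at least $-2G|d_{g,t}-d_{g',t}|$.

The remainder after the linear term is nonnegative. It is at least $0.01$ when $g$ loses and $g'$ does not, which has probability at least $d_{g,t}/2$. Applying (8) with $\eta=10^{-4}/G$, the drift of $\varphi$ is at least
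$$d_t/400-O(G^2)(\gamma_{g,t}+\gamma_{g',t}).$$
Since $\varphi\le(G+2)^2$ up to the stopping time, optional stopping proves the claim. By Markov's inequality, it now suffices to treat the two ways of stopping.

Suppose one depth is at most $C_0$. With constant probability, $O(1)$ consecutive wins bring $-\log(1-x)$ to at least 5. With probability at least $1/2$, for every $i\ge1$ the $i$th subsequent win comes after at most $i$ consecutive non-wins. After that win, $-\log(1-x)\ge2^i+2i+4$, by induction. So the gene settles within $O(z^2)$ generations.

Suppose instead that $D\ge2^GD'$ and $D'>C_0$. Consider the period in which the noise grows by a further $\Lambda_*$. By (8), $g'$ has at most $3\Lambda_*$ expected losses in it, and hence at most $G/2$ losses with probability at least $0.7$. In that case, by (10), either $g'$ settles or the period lasts $O(G(2^{G/2}D'+W))<D-2W$ generations. In the latter case $g$ is hidden throughout, and becomes stale. □

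**LEMMA 7.** *W.h.p. at most $M=2^{O(z^2)}$ genes ever become dirty. Moreover, there is $\Lambda_{**}=O(z^{27})$ such that w.h.p., whenever $\Lambda_t\ge\Lambda_{**}$, at most two genes are active, and if two are active then both are clean.*

PROOF. Suppose a clean gene $g$ becomes dirty at time $t$, by a rule other than the one for $\tau_*$. It returned at most $R$ generations earlier. There are two cases.

*Case 1: some gene active at $t$ was already dirty.* That gene was dirty before $g$ returned, since otherwise both would have become dirty together. So just before $g$ returned, a clean hidden gene and a dirty gene were both near. Call this a *meeting*.

*Case 2: three previously clean genes, including $g$, are active at $t$.* Just before the first of them returned, all three were hidden and near. Call this a *triple*.

W.h.p., $2^{O(z^2)}$ genes are dirty at $t_0$, by Lemma 3(b). By Lemma 5 and (6), there are at most $L$ triples, and at most $L2^{z^2}$ clean genes return by time $t_0+2^{z^2}$. The rule for $\tau_*$ adds at most two genes. Let $M=2^{O(z^2)}$ be twice a bound on the dirty genes from all these sources.

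Count the meetings at times $t\ge t_0+2^{z^2}$ at which at most $M$ genes are dirty and the bound $\lambda_t\le2^{-\Omega(z^2)}$ of Lemma 5(a) holds. By conditional independence, their expected number is at most $2^{-\Omega(z^2)}\cdot O(W^2M)=o(M)$. Hence w.h.p. the number of dirty genes never exceeds $M$.

From $\tau_*$ on, the same count with $\lambda_t\le2^{-\Omega(z^3)}$ shows that w.h.p. there are no meetings. Lemma 5(b) and (6) show that there are no triples. Every gene active at $\tau_*$ is dirty, so any later Case 1 or Case 2 would need a meeting or triple at a time $t\ge\tau_*$. Thus no gene becomes dirty after $\tau_*$.

Dirty genes have at most $MW$ spells, so w.h.p. $Q_g\le2^{z^3}$ in all of them. By (12), the expected number of times that a stale dirty gene and another dirty gene are both near, while these bounds hold, is at most $LM^22^{z^3-z^4}=o(1)$. So w.h.p. a stale dirty gene, once it returns, is the only active gene until it settles.

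Finally, apply Lemma 6 repeatedly, $z^3$ times, to each pair of genes dirty at $\tau_*$. Since $M^2(1-c)^{z^3}=o(1)$, w.h.p. at most one dirty gene is unfinished after noise $O(z^3\Lambda_*^2)=O(z^{27})$. From then on, no dirty gene is active together with any other gene. Three clean genes are never active together, by definition. □

**LEMMA 8.** *For every $\epsilon>0$, w.h.p. the total noise is at most $(b+\epsilon)\ln n$.*

PROOF. Let $\tau$ be the first time with $\Lambda_\tau\ge(b+\epsilon/2)\ln n$. By Lemmas 2(a) and 7, from then on $d_t>0$ only when two clean genes are active, and then $d_t\le1/N$.

At most two clean genes are active at $\tau$. While one of them is clean and active, its own loss probability is 0, so (8) gives $d_t\le1024\gamma_{g,t}$. These generations contribute expected noise $O(1)$.

Every other contributing pair was hidden and near at some common time from $\tau$ on, and is active together for at most $R+1$ generations. By Lemma 5(b) and (6), these pairs contribute at most
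$$\frac LN\Big(n^{\nu-(2-\sqrt2)(b+\epsilon/2)+o(1)}+2^{-\Omega(z^2)}\Big)=o(1).\qquad\square$$

For the lower bounds, give each gene an independent Poisson process of rate 1 on $[0,\infty)$. Assign to the generations $t\ge t_0$ consecutive intervals of lengths $-\ln(1-d_t)$. Call their total length the *clock*; it lies between $\Lambda_t$ and $2\Lambda_t$. During a spell that is in progress at $t_0$, let a gene lose exactly when its Poisson process has a point in the current interval. This does not change the law of the process.

For $\beta\in(0,1)$, say that a gene has *type* $\beta$ if:

- it is plain and its initial frequency lies in $[1/4,1/2]$;
- its first $2z+3$ variables $\xi_{g,t}$ prescribe losses;
- exactly $\lfloor\beta t_0\rfloor$ of the remaining ones prescribe losses.

This has probability $n^{-\mu(1-h(\beta))+o(1)}$, where $h$ is the binary entropy. On $\mathcal F$, such a gene is clean at $t_0$ and has depth $n^{\mu\beta+o(1)}$. Types and Poisson processes are independent across genes. So any count defined by them is concentrated when its mean is $n^{\Omega(1)}$.

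Put $I_b(\theta)=\theta\Psi_b'(\theta)-\Psi_b(\theta)$. With $\beta=2^\theta/(1+2^\theta)$ and $y=b2^\theta$, differentiation gives

$$\Psi_b'(\theta)=\mu\beta+y\ln2,\qquad I_b(\theta)=\mu(1-h(\beta))+b-y+y\ln(y/b), \tag{16}$$

where the terms in $b$ and $y$ vanish if $b=0$.

**LEMMA 9.** *If $0<b'<b$, then w.h.p. the clock reaches $b'\ln n$ by time $n^2$.*

PROOF. Take $\beta$ and $y$ as in (16), for $b'$ and $\theta=-1/2$. Consider the genes of type $\beta$ with exactly $\lfloor y\ln n\rfloor$ Poisson points in $[0,b'\ln n]$. Their expected number is $n_1=n^{1-I_{b'}(-1/2)+o(1)}$.

Suppose that the clock is below $b'\ln n$ at time $n^2$. By (10), all these genes return by a time $T_1=n^{\Psi_{b'}'(-1/2)+o(1)}<n^{1.9}$. Moreover,
$$n_1^2/T_1=n^{2+2\Psi_{b'}(-1/2)+o(1)}=n^{\nu-(2-\sqrt2)b'+o(1)}\ge Nn^{\Omega(1)}.$$
In particular $n_1=n^{\Omega(1)}$, so w.h.p. there are at least $n_1/2$ such genes.

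Let $\zeta_{g,t}\le\pi_{g,t}$ be the probability, given $\mathcal G_t$, that the clean hidden gene $g$ returns at time $t+1$. Let $\zeta_t=\sum_g\zeta_{g,t}$. By (6), $\sum_{t\le T_1}\zeta_t\ge n_1/L$, outside an event of probability $o(1)$. By Cauchy–Schwarz, $\sum_{t\le T_1}\zeta_t^2\ge Nn^{\Omega(1)}$.

By Bonferroni's inequality, the conditional probability that at least two clean genes return at $t+1$ is at least
$$\tfrac12\Big(\zeta_t^2-\sum_g\zeta_{g,t}^2\Big)-\tfrac13\zeta_t^3.$$
By Lemma 5(b) and (c), the subtracted terms sum to at most $L$. A martingale Chernoff bound now gives $Nn^{\Omega(1)}$ generations with a double return.

Choose a pair from each such generation. Their depths lie in $(W-1,W]$, so their values of $-\ln(1-x)$ are within a factor 3 of each other. A win doubles this value. While they are the only active genes, each fails to win with probability at most $N$ times the other's frequency.

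Follow the pair until one fails to win, they become dirty, or the larger value exceeds $1/(16N)$. A geometric sum bounds the probability of the first outcome by $1/4$. In the third outcome, both values lie in $[1/(48N),1/(8N)]$, and (7) gives $d_t=\Omega(1/N)$.

These trials do not overlap, since another return makes the current pair dirty. So w.h.p. at least half of them avoid the first outcome. At most $M=n^{o(1)}$ end with dirty genes. The rest produce total noise $n^{\Omega(1)}$, which Lemma 8 excludes w.h.p. □

**THEOREM 1.** *Run Algorithm 1 on $n$-bit MaxOnes in exact arithmetic, with $N=n^{a+o(1)}$ for a fixed $a\ge0$. Let $\kappa$ be given by (5). For every $\epsilon>0$, the following hold w.h.p.*

*(a) $T\le n^{\kappa(a)+\epsilon}$.*

*(b) If $N\to\infty$, then $T\ge n^{\kappa(a)-\epsilon}$.*

*(c) If $a=0$, including the case $N=1$, then $T\ge n^{3.38}$.*

PROOF. (a) Let $k_g(t)$ count the losses that $g$ suffers while hidden, up to time $t$. For $\theta>0$, the process
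$$2^{\theta k_g(t)}\Big/\prod_{s<t}\big(1+(2^\theta-1)d_s\big)$$
is a supermartingale. W.h.p. it stays below $n\log n$ for every gene. Use $d_s\le1/2$ before $t_0$ and Lemma 8 afterwards. For any fixed $\epsilon'>0$, we get $2^{\theta k_g(t)}\le n^{1+\Psi_b(\theta)+\epsilon'}$ for all $g$ and $t$.

A spell starts at depth at most $4W$. Choosing the minimizing $\theta$, we find that no depth ever exceeds $n^{\kappa(a)+\epsilon/2}$. By (R2), each gene has at most $W$ loss-free stretches. By (R1), each stretch ends in a loss or in settling within $O(n^{\kappa(a)+\epsilon/2})$ generations. For small $\epsilon$, all genes therefore settle before time $n^{\kappa(a)+\epsilon}<n^4$, and the next generation constructs the optimum.

(b), (c) Let $s=-\ln(1-\min\{1/16,1/(7N)\})$. By Lemma 7 and (7), every generation interval that reaches beyond clock value $2\Lambda_{**}+1$ has length at most $s$.

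Fix $0<b'<b$, $\beta\ge2/3$, and $y>0$ with $sy<b'$. Consider the genes of type $\beta$ that have exactly $k=\lfloor y\ln n\rfloor$ Poisson points in $[2\Lambda_{**}+1,\,b'\ln n]$, all more than $s$ apart. If this interval has length $Y$, the condition on the points has probability $e^{-Y}(Y-(k-1)s)^k/k!$. So there are $n^{\Omega(1)}$ such genes, provided that

$$\mu(1-h(\beta))+b'-y+y\ln\frac{y}{b'-sy}\quad\text{is bounded away from 1 from below.} \tag{17}$$

Since $\mu\beta>2.3$, these genes stay hidden through time $n^2$. By Lemma 9, each has suffered at least $k$ losses between $t_0$ and then. Its depth at time $n^2$ is thus at least
$$2^k\big(n^{\mu\beta+o(1)}-n^2\big)=n^{\mu\beta+y\ln2+o(1)}.$$
Depth falls by at most 1 per generation. While two genes are hidden, no individual is optimal, because an individual has only one gene fixed for testing. Hence

$$T\ge n^{\mu\beta+y\ln2-o(1)}. \tag{18}$$

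If $b=0$, the same argument works with $b'=y=0$ and no condition on the points.

For (b), note that $I_b$ is increasing on $(0,\infty)$, and that the derivative of $(1+\Psi_b(\theta))/\theta$ is $(I_b(\theta)-1)/\theta^2$. So the minimizer $\theta_*$ in (5) satisfies $I_b(\theta_*)=1$ and $\kappa(a)=\Psi_b'(\theta_*)$. By (3), $I_b(1)<0.54$, so $\theta_*>1$.

Choose $\theta\in(1,\theta_*)$ close to $\theta_*$ and $b'$ close to $b$, and take $\beta,y$ as in (16) for $b'$ and $\theta$. Since $N\to\infty$, we have $s\to0$, and the expression in (17) tends to $I_{b'}(\theta)<1$. The exponent in (18) is $\Psi_{b'}'(\theta)$, which can be made as close to $\kappa(a)$ as we wish.

For (c), we have $b>0.575$ and $s<0.065$. Take $b'=0.57$, $\beta=3/4$, and $y=1$. By (3), the expression in (17) is below $0.95$, and $\mu\beta+\ln2>3.384$. □

**COROLLARY 1.** *In the setting of Theorem 1, the number of evaluations $2nNT$ is w.h.p. $n^{1+\nu+\kappa(\nu)+o(1)}$ when $a=\nu$. For every other fixed $a\ge0$, it is w.h.p. larger by a factor $n^{\Omega(1)}$.*

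PROOF. For $a\ge\nu$, $\kappa(a)$ is constant. For $a<\nu$, the inequality $(2^\theta-1)/\theta\ge\ln2$ gives
$$\kappa(a)\ge\kappa(\nu)+\frac{\ln2}{2-\sqrt2}(\nu-a)\ge\kappa(\nu)+1.18(\nu-a).$$
Theorem 1(a) and (b) settle all $a>0$. For $a=0$, Theorem 1(c) gives at least $n^{4.38}$ evaluations, while taking $\theta=2$ in (5) shows that $1+\nu+\kappa(\nu)<4.25$. □
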